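# Empirical Likelihood Posterior Means: from an exact leverage formula via dimension-free expansions to sharp remainders

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Vexler, Tao and Hutson approximated the empirical likelihood posterior expectation of a scalar mean by a Gaussian posterior expectation plus a skewness term. Their error is $O_p(n^{-3/2+\varepsilon})$ under four moments. We give finite-sample versions of this result in every dimension $p<n$. Under the flat prior, the posterior expectation is exactly a leverage-weighted average of the observations. We expand it to any order $K$ with error at most $C_Kh^{K+1}$, where $h$ is the largest leverage and $C_K$ depends on $K$ alone. The only condition is that the sample covariance matrix be nonsingular, and the exponent is optimal for every $K$. When $h$ is small, priors with suitably bounded first and second log-derivatives add a further error, which we bound. If $h=O_p(p/n)$, the total error is $o_p(n^{-1/2})$ for $p=o(n^{1-1/(2K+2)})$, and this range is sharp. For a scalar mean with finite variance and a locally smooth, positive prior, we derive the next term of the original approximation. Its remainder is almost surely $o(n^{-3/2})$ under $10/3$ moments, $o(n^{-7/4})$ under four and $O(n^{-2})$ under five. The number $10/3$ cannot be lowered.

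*Some key words:* Empirical likelihood; High dimension; Laplace method; Leverage; Moment conditions; Posterior expectation.

## 1. INTRODUCTION

The empirical likelihood (EL) allows inference about a mean without a parametric model (e.g., Owen 2001), and Lazar (2003) proposed using it in Bayes' formula. The resulting posterior expectation is a ratio of two integrals, and each value of the integrands requires an optimization. Explicit approximations are therefore useful, particularly when the parameter has many components.

Vexler et al. (2014, Proposition 1) obtained such an approximation for a scalar mean. Let $\hat\theta$ be the EL posterior expectation, and let $\tilde\theta$ be the posterior expectation computed from the same prior and a Gaussian likelihood. Assuming four moments and a locally smooth prior, they showed that

$$\hat\theta=\tilde\theta+\frac{\sigma_nm_3}{n}+g_n,\qquad g_n=O_p(n^{-3/2+\varepsilon})\ \text{ for all }\varepsilon>0, \tag{1}$$

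where $\sigma_n^2$ and $m_3$ are the sample variance and skewness. Higher-order expansions of EL-type posterior distributions in fixed dimension were developed by Fang & Mukerjee (2006) and Zhong & Ghosh (2016). For first-order normal approximations in moment condition models, see Sueishi (2024) and Chang et al. (2024).

In growing dimension $p$, the closest results concern general Laplace integrals. Katsevich (2023) justified a skewness correction of the posterior mean when $p^2/n$ is small, up to model-dependent factors. Katsevich & Katsevich (2026) obtained expansions of every order beyond this range. For the posterior expectation of a smooth function, their $k$th term is $O\{(p/n)^k\}$, and their error bound after $K$ terms is $O(p^{K+2}/n^{K+1})$ when $p\gtrsim\log n$. They require the normalized log-likelihood to have a Taylor expansion with dimension-free bounds on a ball of fixed radius. The EL need not satisfy this requirement, since it vanishes outside the convex hull of the data. The boundary of the hull can lie at standardized distance $O(p^{-1/2})$ from the sample mean, even when all leverages are of order $p/n$.

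In this paper we expand the flat-prior EL posterior expectation to every order, for every data set with a nonsingular covariance matrix. The error after $K$ terms is at most $C_Kh^{K+1}$, where $h$ is the largest leverage. When $h$ is of order $p/n$, this is smaller by a factor $p$ than the general bound just quoted, and we show that it is attained. We then include smooth priors. Finally, we determine how the remainder in (1) depends on the number of finite moments.

The proofs use integration by parts in place of the Laplace method, and they borrow three ideas. The Hessian of a convex potential is a Stein kernel for its gradient, as exploited by Fathi (2019). Moments of polynomials can be controlled by applying a Poincaré-type inequality to successive derivatives, as in Adamczak & Wolff (2015). Leverages of a reweighted design arise when logarithmic barriers are differentiated, as in Vaidya (1996).

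Section 2 treats the flat prior, Section 3 smooth priors and growing dimension, and Section 4 the scalar case. Section 5 contains concluding remarks. Proofs are given in the Appendix.

## 2. POSTERIOR EXPECTATIONS UNDER THE FLAT PRIOR

Let $X_1,\ldots,X_n\in\mathbb R^p$ have mean $\bar X$ and nonsingular covariance matrix $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$. No sampling model is assumed unless one is stated. Define

$$EL(\theta)=\max\Big\{\prod_{i=1}^nq_i:\ q_i>0,\ \sum_iq_i=1,\ \sum_iq_iX_i=\theta\Big\}$$

in the interior of the convex hull of the data, and $EL(\theta)=0$ elsewhere. Denote the maximizing weights by $q_i(\theta)$. For a prior $\pi$, the two estimators to be compared are

$$\hat\theta=\frac{\int\theta\,EL(\theta)\pi(\theta)d\theta}{\int EL(\theta)\pi(\theta)d\theta},\qquad
\tilde\theta=\frac{\int\theta\, e^{-n\|\theta-\bar X\|_S^2/2}\pi(\theta)d\theta}{\int e^{-n\|\theta-\bar X\|_S^2/2}\pi(\theta)d\theta}. \tag{2}$$

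Here $\|v\|_S=|S^{-1/2}v|$, where $|\cdot|$ is the Euclidean norm. The operator norm is written $\|\cdot\|$. For $\pi\equiv1$ we write $E_0$ for the posterior expectation and put $\hat\theta_0=E_0\theta$.

Set

$$d=p+1,\quad N=n+d,\quad Z_i=S^{-1/2}(X_i-\bar X),\quad a_i=n^{-1/2}(1,Z_i^T)^T .$$

The $n\times d$ matrix $A$ with rows $a_i^T$ satisfies $A^TA=I$, and $H=AA^T$ is the usual hat matrix. The leverages are $h_i=H_{ii}=(1+|Z_i|^2)/n$. Their maximum $h$ satisfies $d/n\le h\le1$.

We start with an exact representation.

LEMMA 1. *Let $\ell_i(\theta)=q_i(\theta)^2a_i^T\{\sum_jq_j(\theta)^2a_ja_j^T\}^{-1}a_i$ and $\tau_i=E_0\ell_i$. Then $0\le\tau_i\le1$, $\sum_i\tau_i=d$ and $E_0q_i=(1+\tau_i)/N$. Consequently*

$$\hat\theta_0=\bar X+\frac1N\sum_{i=1}^n\tau_i(X_i-\bar X). \tag{3}$$

It thus suffices to expand the $\tau_i$. To define the coefficients, let $y_1,\ldots,y_n$ be variables, let $Y=\mathrm{diag}(y_1,\ldots,y_n)$, and put

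$$G_0=H,\qquad G_k=-\sum_{s=1}^k(s+1)HY^sG_{k-s}\quad(k\ge1).$$

Define linear functionals $\mathcal E_j$ on polynomials in $y$ as follows. Put $\mathcal E_0(1)=1$ and $\mathcal E_j(1)=0$ for $j\ge1$. For $f$ homogeneous of degree $m\ge1$, put

$$\mathcal E_j(f)=\frac1m\sum_{k=0}^j\mathcal E_{j-k}\{\mathrm{tr}(G_k\nabla_y^2f)\}. \tag{4}$$

Each step lowers the sum of the degree and the subscript by two, so the recursion terminates. Finally, set

$$\omega_{ki}=\sum_{m=2}^{2k}\mathcal E_{2k-m}(y_i^m),\qquad
\Delta_K=\frac1N\sum_{i=1}^n\sum_{k=1}^K\omega_{ki}(X_i-\bar X),\qquad\Delta_0=0 .$$

The $\omega_{ki}$ are polynomials in the entries of $H$. The first two are

$$\omega_{1i}=h_i,\qquad
\omega_{2i}=3h_i^2-3\sum_jH_{ij}^2h_j-4\sum_jH_{ij}^3+4\sum_{j,l}H_{ij}H_{jl}^2H_{li}. \tag{5}$$

Our main result is the following.

PROPOSITION 1. *For each integer $K\ge0$ there are positive constants $c_K$ and $C_K$, depending only on $K$, such that for all $n$, all $p$ and all data with nonsingular $S$,*

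$$\|\hat\theta_0-\bar X-\Delta_K\|_S\le C_Kh^{K+1}. \tag{6}$$

*The coefficients satisfy $|\omega_{ki}|\le C_kh_ih^{k-1}$. If $h\le c_K$, then also*

$$\Big|\tau_i-\sum_{k=1}^K\omega_{ki}\Big|\le C_Kh_ih^K,\qquad i=1,\ldots,n. \tag{7}$$

*Remark* 1. In the norm $\|\cdot\|_S$, the term $\Delta_1$ differs from $n^{-1}\sum_ih_i(X_i-\bar X)$ by at most $h^2$. For $p=1$ the latter expression equals $\sigma_nm_3/n$, the correction in (1).

The next result shows that the exponent in (6) cannot be increased for any $K$.

PROPOSITION 2. *For each $K\ge0$ there are constants $c,C>0$ and distributions $F_p$ on $\mathbb R^p$, $p$ odd, with the following property. Let $X_1,\ldots,X_n$ be independent with distribution $F_p$, where $p\log n=o(n)$. Then, with probability tending to one, $S$ is nonsingular, $h\le Cp/n$ and*

$$\|\hat\theta_0-\bar X-\Delta_K\|_S\ge c\,(p/n)^{K+1}.$$

## 3. POSTERIOR EXPECTATIONS UNDER SMOOTH PRIORS

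In (1) the prior acts only through $\tilde\theta$. We now show that this separation persists in high dimension. Let $\pi$ be positive and twice continuously differentiable on $\mathbb R^p$, possibly improper, with

$$|S^{1/2}\nabla\log\pi(\bar X)|\le Ld^{1/2},\qquad\sup_\theta\|S^{1/2}\{\nabla^2\log\pi(\theta)\}S^{1/2}\|\le L. \tag{8}$$

Put $\kappa=\|\sum_jh_ja_ja_j^T\|$. The first diagonal entry of this matrix is $d/n$, so $d/n\le\kappa\le h$.

PROPOSITION 3. *There are positive constants $c_L$ and $C_L$, depending only on $L$, such that* (8) *and $h\le c_L$ imply*

$$\|\hat\theta-\tilde\theta-(\hat\theta_0-\bar X)\|_S\le C_L\,\kappa\,d^{1/2}/n .$$

The right-hand side is at most $C_Lh^2$. Under these conditions, therefore, the multivariate form of (1) holds with an error of order at most $h^2$. Combining Propositions 1 and 3 immediately gives the following.

COROLLARY 1. *Let the data be random, with $S$ nonsingular with probability tending to one. Suppose that $p=o(n)$, $h=O_p(p/n)$ and* (8) *holds with $L=O_p(1)$. Then, for each $K\ge0$,*

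$$\|\hat\theta-\tilde\theta-\Delta_K\|_S=O_p\{(p/n)^{K+1}+p^{3/2}n^{-2}\}.$$

*In particular, the error is $o_p(n^{-1/2})$ if $p=o(n^{1-1/(2K+2)})$.*

An error of $o_p(n^{-1/2})$ in this norm is negligible relative to the standard error, simultaneously for all linear combinations of $\theta$. The skewness correction alone achieves this for $p=o(n^{3/4})$, and the two terms in (5) achieve it for $p=o(n^{5/6})$. By Proposition 2, none of these ranges can be enlarged, even for the flat prior.

*Remark* 2. Suppose that the eigenvalues of $S$ are bounded away from zero and infinity in probability, and that $\max_i|X_i|^2=O_p(p)$. Then $h=O_p(p/n)$. Condition (8) then holds with $L=O_p(1)$ whenever the coordinates are a priori independent with a fixed normal, Student or logistic density.

## 4. THE REMAINDER FOR A SCALAR MEAN

We return to the setting of (1), where the prior is smooth only locally. For $p=1$ write

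$$\sigma_n^2=S,\qquad m_k=n^{-1}\sum_iZ_i^k,\qquad\nu_k=n^{-1}\sum_i|Z_i|^k,\qquad g_n=\hat\theta-\tilde\theta-\sigma_nm_3/n .$$

PROPOSITION 4. *Let $X_1,X_2,\ldots$ be independent and identically distributed with mean $\mu$ and finite positive variance. Let $\pi$ be a density with $\int|\theta|\pi(\theta)d\theta<\infty$ that is positive and twice continuously differentiable near $\mu$. Then, almost surely, $h\to0$ and*

$$g_n=\frac{\sigma_n}{n^2}\big\{3m_5-7m_3m_4+4m_3^3-m_3+O(h^{1/3}\nu_5)+O(\nu_4)\big\}. \tag{9}$$

*The term $O(\nu_4)$ is absent if $\pi$ is constant near $\mu$.*

Positivity of the prior is also needed, implicitly, for (1).

COROLLARY 2. *Assume the conditions of Proposition* 4.

(a) *If $E|X_1|^r<\infty$ with $2\le r<5$, then $g_n=o(n^{5/r-3})$ almost surely. If $E|X_1|^5<\infty$, then $g_n=O(n^{-2})$ almost surely.*

(b) *Suppose that some moment of order greater than two is finite, and that $E|X_1|^r=\infty$ with $2<r\le5$. Then $\limsup_nn^{3-5/r}|g_n|=\infty$ almost surely.*

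Under the four moments assumed for (1), the remainder is thus $o(n^{-7/4})$. Among distributions with more than two moments, $g_n=O(n^{-3/2})$ almost surely if and only if $E|X_1|^{10/3}<\infty$.

*Remark* 3. The number $10/3$ is also critical in probability. For Pareto observations with index $\alpha\in(2,5)$, the proof of Corollary 2 shows that $n^{3-5/\alpha}g_n$ converges in distribution to a positive stable variable. Hence (1) fails when $\alpha<10/3$. With five moments and a locally constant prior, (9) gives the limit of $n^2g_n$. This limit is generally nonzero, so further moments do not improve the rate $n^{-2}$.

## 5. DISCUSSION

The accuracy of the approximations above is controlled by the largest leverage, which can be computed from the data. Under the flat prior, each additional term gains one power of this quantity, whatever the dimension. Evaluating the corrections requires only the hat matrix.

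The results have some limits. They concern the mean, and they do not cover estimating equations that are nonlinear in $\theta$. The constants have not been made explicit, and (6) is informative only when $h$ is small. For a general prior, the error in Proposition 3 does not decrease with $K$, although it is $o_p(n^{-1/2})$ throughout the range of Corollary 1.

## APPENDIX

### Proof of Lemma 1

We first attach an independent gamma variable to $\theta$, as in the usual construction of the Dirichlet distribution. On the open convex cone $\Omega=\{A^Tw:w\in(0,\infty)^n\}$, define

$$V(x)=\min\Big\{\sum_i(w_i-1-\log w_i):\ A^Tw=x\Big\}.$$

The minimizer $w$ is unique. It is characterized by the constraint and the Lagrange equations

$$y_i:=1-w_i^{-1}=a_i^T\lambda,\qquad\lambda\in\mathbb R^d .$$

Let $W=\mathrm{diag}(w_i)$. The map $\lambda\mapsto x$ has the positive definite Jacobian $A^TW^2A$. Hence $V$ is smooth, with

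$$\nabla_xV=\lambda,\qquad\nabla_x^2V=M:=(A^TW^2A)^{-1}.$$

The matrix $\Pi=WAMA^TW$ is an orthogonal projection of rank $d$. In particular,

$$AMA^T\preceq W^{-2},\qquad M\preceq A^TW^{-2}A. \tag{A1}$$

Write $x=(x_0,x')$ with $x'\in\mathbb R^p$, and put

$$T=n^{1/2}x_0=\sum_iw_i,\qquad t=nx'/T,\qquad\theta=\bar X+n^{-1/2}S^{1/2}t .$$

The constraint $A^Tw=x$ says that the $w_i/T$ sum to one and give the data mean $\theta$. Therefore $w_i=Tq_i(\theta)$, $\Pi_{ii}=\ell_i(\theta)$ and

$$e^{-V(x)}=e^{n-T}T^nEL(\theta),\qquad dx\propto T^p\,dT\,d\theta. \tag{A2}$$

Under the density proportional to $e^{-V}$, the variable $\theta$ thus has the flat-prior posterior, and $T$ is an independent gamma variable with shape $N$. From now on $E_0$ refers to this joint distribution, and $\|\cdot\|_r$ is its $L^r$ norm.

Next we control the boundary. For a unit vector $u$, the numbers $(a_i^Tu)^2$ sum to one and are at most $h$. So at least $\lceil1/h\rceil$ of them are nonzero. By compactness, there is a $c'>0$ such that, for every $\lambda$, at least $\lceil1/h\rceil$ indices satisfy $|y_i|\ge c'|\lambda|$. Since $y_i<1$, these indices have $w_i\le(c'|\lambda|)^{-1}$ when $|\lambda|>1/c'$. Now $e^{-V}=\prod_iw_ie^{1-w_i}$, and each factor is at most $\min(1,ew_i,2e^{-w_i/2})$. Taking the geometric mean of the two resulting bounds gives

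$$e^{-V}\le C'(1+|\lambda|)^{-1/(2h)}e^{-T/4}. \tag{A3}$$

The constant $C'$ depends on the data, but (A3) is used only qualitatively.

We have $|x|\le T$. Also $|\lambda|\to\infty$ as $x$ approaches a point of $\partial\Omega$, since otherwise $w$ would have a limit point in $(0,\infty)^n$. Integration along lines parallel to $u$ therefore gives

$$E_0(u^T\lambda\,f)=E_0(u^T\nabla_xf) \tag{A4}$$

in each of the following cases.

(i) Here $u=a_i$ and $f=w_i^k\phi(t)$, with $k\ge1$ and $\phi\in C^1(\mathbb R^p)$. Indeed, $t$ is bounded, $w_i\le T$, $y_iw_i=w_i-1$, and the derivatives of $w_i$ and $t$ in the direction $a_i$ are $\ell_i\in[0,1]$ and $(n^{1/2}Z_i-t)/T$. Thus both integrands are integrable, and $fe^{-V}$ vanishes at the ends of each line.

(ii) Here $f$ is a polynomial of degree at most $m$ in $(x,\lambda)$, with $m+1\le1/(2h)$, or $f=\phi(t)$ with $h\le1/2$. This case follows from (A3), the bound $\|M\|\le(1+|\lambda|)^2$ and $E_0T^{-1}<\infty$.

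Taking $f=w_i$ in (i) gives $E_0(w_i-1)=E_0\ell_i=\tau_i$. By independence, $E_0w_i=NE_0q_i$. Since $\sum_i\ell_i=d$ and $\theta-\bar X=\sum_iq_i(X_i-\bar X)$, the lemma follows. ∎

### Proof of Proposition 1

In this proof, $C$ and the meaning of "$h$ small" depend only on the degrees, exponents and orders involved. They never depend on $n$, $p$, the data or the sizes of matrices. Unmarked derivatives are taken in $\lambda$. On polynomials in $y$, this means $\partial_\alpha=\sum_ja_{j\alpha}\,\partial/\partial y_j$.

LEMMA A1. *If $r\ge2$ is even and $rh\le1/4$, then*

$$\|w_j\|_r\le r+1,\quad\|w_j^{-1}\|_r\le2,\quad\|u^T\lambda\|_r\le2r^{1/2}|u|,\quad\|y_j\|_r\le2(rh_j)^{1/2},\quad E_0\lambda=0 .$$

*Proof.* Equation (A4) with $f=w_j^k$ gives $E_0(w_j^k-w_j^{k-1})=kE_0(w_j^{k-1}\ell_j)$. Hence $E_0w_j^k\le(k+1)!$. With $f=1$ it gives $E_0\lambda=0$.

Let $\mu_r=\max_j\|w_j^{-1}\|_r$, which is finite by (A3). By (A1), $\|u^TMu\|_{r/2}\le\mu_r^2|u|^2$. By (A4),

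$$E_0(u^T\lambda)^r=(r-1)E_0\{(u^T\lambda)^{r-2}u^TMu\}.$$

Hölder's inequality now yields $\|u^T\lambda\|_r\le r^{1/2}\mu_r|u|$. Since $w_j^{-1}=1-a_j^T\lambda$, we obtain $\mu_r\le1+(rh)^{1/2}\mu_r$, and so $\mu_r\le2$. ∎

We shall use the inequality of Brascamp & Lieb (1976); see also Bobkov & Ledoux (2000). For a density proportional to $e^{-V}$ on an open convex set, with $V\in C^2$ and $\nabla_x^2V$ positive definite, it states that

$$\mathrm{var}(f)\le E\{\nabla_xf^T(\nabla_x^2V)^{-1}\nabla_xf\}$$

for smooth square-integrable $f$. In our case $\nabla_xf=M\nabla f$, so (A1) gives

$$\mathrm{var}_0(f)\le E_0(\nabla f^TM\nabla f)\le E_0\sum_jw_j^{-2}(a_j^T\nabla f)^2. \tag{A5}$$

For a polynomial $f$ in $\lambda$, define

$$\mathcal N(f)^2=\sum_{k\ge0}\ \sum_{\alpha_1,\ldots,\alpha_k}E_0(\partial_{\alpha_1}\cdots\partial_{\alpha_k}f)^2 .$$

LEMMA A2. *If $f$ has degree at most $m$ and $h$ is small, then $\|f\|_r\le C\mathcal N(f)$ and $\mathcal N(y_jf)\le Ch_j^{1/2}\mathcal N(f)$.*

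*Proof.* We prove the first bound for all $r$ by induction on $m$, the case $m=0$ being trivial. Put $\Phi=\sum_jw_j^{-2}(a_j^T\nabla f)^2$. Lemma A1, the induction hypothesis and $\sum_ja_ja_j^T=I$ give

$$\|\Phi\|_r\le\sum_j\|w_j^{-1}\|_{4r}^2\|a_j^T\nabla f\|_{4r}^2\le C\sum_j\mathcal N(a_j^T\nabla f)^2\le C\mathcal N(f)^2 .$$

Applying (A5) to $f^r$ and using Hölder's inequality, we find

$$\|f\|_{2r}^{2r}\le\|f\|_r^{2r}+r^2\|f\|_{2r}^{2r-2}\|\Phi\|_r .$$

Hence $\|f\|_{2r}^2\le\|f\|_r^2+r^2\|\Phi\|_r$. Iteration over $r=2,4,8,\ldots$, starting from $\|f\|_2\le\mathcal N(f)$, completes the induction.

For the second bound, the tensor $\nabla^k(y_jf)$ equals $y_j\nabla^kf$ plus $k$ tensors of Euclidean norm $h_j^{1/2}|\nabla^{k-1}f|$. With $\alpha$ running over $k$-tuples, the first bound gives

$$E_0|y_j\nabla^kf|^2\le\|y_j\|_4^2\sum_\alpha\|\partial_\alpha f\|_4^2\le Ch_j\sum_\alpha\mathcal N(\partial_\alpha f)^2\le Ch_j\mathcal N(f)^2 .$$

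Summing over $k\le m+1$ finishes the proof. ∎

*Step 1: a class of polynomials.* Call a diagonal matrix $U$, of any size, a *factor* if its diagonal entries are taken from $y_1,\ldots,y_n$, with repetitions allowed. Let $s(U)$ be the largest $h_j^{1/2}$ among the $y_j$ used. A *chain* of degree $m$ is a product

$$F=R_0U_1R_1\cdots U_mR_m$$

of factors $U_k$ and constant rectangular matrices $R_k$. Its *weight* is $[F]=\prod_k\|R_k\|\prod_ks(U_k)$. Transposition and Kronecker multiplication by an identity matrix preserve chains and their weights. Weights are submultiplicative under products.

For a column $F$ of polynomials, put $\mathcal N(F)^2=\sum_l\mathcal N(F_l)^2$. Multiplication by a constant matrix $R$ increases this norm at most $\|R\|$ times. By Lemma A2, multiplication by a factor $U$ increases it at most $Cs(U)$ times. Thus, for small $h$, a column chain satisfies $\sum_l\|F_l\|_4^2\le C\mathcal N(F)^2\le C[F]^2$. For any random diagonal matrix $D$ it follows that

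$$E_0|DF|^2\le C[F]^2\max_l\|D_{ll}\|_4^2. \tag{A6}$$

The maximum is outside the expectation, which is why no logarithm of $n$ appears.

For a factor $U$, let $\dot U$ be the constant matrix obtained by stacking the $d$ matrices $\partial_\alpha U$ vertically. Then $\dot U^T\dot U$ is diagonal with entries $h_j$, so $\|\dot U\|=s(U)$. Let $f$ be a scalar chain of degree $m$. For positions $k<l$, write $f=F_1U_kF_2U_lF_3$ and put

$$F_{kl}=\dot U_kF_1^T,\qquad F'_{kl}=(I_d\otimes F_2)\dot U_lF_3 .$$

These are column chains whose degrees sum to $m-2$, and $[F_{kl}][F'_{kl}]\le[f]$. For every symmetric $d\times d$ matrix $\Xi$, the product rule gives

$$\mathrm{tr}(\Xi\nabla^2f)=2\sum_{k<l}F_{kl}^T(\Xi\otimes I)F'_{kl}. \tag{A7}$$

*Step 2: expansion of $M$.* Put

$$Q_s=(s+1)A^TY^sA,\qquad M_0=I,\qquad M_k=-\sum_{s=1}^kQ_sM_{k-s}.$$

The series $\sum_kM_k$ is the formal inverse of $\sum_sQ_s$, so each $M_k$ is symmetric. Moreover $AM_kA^T=G_k$, so $\mathrm{tr}(M_k\nabla^2f)=\mathrm{tr}(G_k\nabla_y^2f)$. Each $M_k$ is a sum of chains of degree $k$ with total weight at most $Ch^{k/2}$. By (A7), for $m\ge2$,

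$$\mathrm{tr}(M_k\nabla^2f)\text{ is a sum of chains of degree }m-2+k\text{ with total weight at most }Ch^{k/2}[f]. \tag{A8}$$

Since $w_j=(1-y_j)^{-1}$, we have the exact identity

$$W^2-\sum_{s=0}^l(s+1)Y^s=D_l:=Y^{l+1}\{(l+2)W+YW^2\}.$$

Together with $\sum_{s+k\le J}Q_sM_k=I$ and $MA^T=A^TW^{-1}\Pi W^{-1}$, this gives

$$M-\sum_{k=0}^JM_k=-\sum_{k=0}^JA^TW^{-1}\,\Pi\,W^{-1}D_{J-k}AM_k .$$

Insert this matrix into (A7). Because $\|\Pi\|=1$, each resulting term is bounded in absolute value by a product

$$|(W^{-1}\otimes I)(A\otimes I)F|\cdot|(W^{-1}D_{J-k}\otimes I)(AM_k\otimes I)F'|,$$

where $[F][F']\le[f]$. By Lemma A1, the entries of $W^{-1}$ and $W^{-1}D_{J-k}$ have $L^4$ norms at most $2$ and $Ch^{(J-k+1)/2}$, respectively. The Cauchy–Schwarz inequality and (A6) then show that, for small $h$,

$$\Big|E_0\,\mathrm{tr}\Big\{\Big(M-\sum_{k=0}^JM_k\Big)\nabla^2f\Big\}\Big|\le Ch^{(J+1)/2}[f]. \tag{A9}$$

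*Step 3: the recursion.* Let $f$ be a scalar chain of degree $m$. Induction on $m+j$, using (4) and (A8), shows for every $h$ that

$$|\mathcal E_jf|\le Ch^{j/2}[f],\qquad\mathcal E_jf=0\ \text{ if }m+j\text{ is odd}. \tag{A10}$$

We claim that, for small $h$,

$$\Big|E_0f-\sum_{j=0}^J\mathcal E_jf\Big|\le Ch^{(J+1)/2}[f]. \tag{A11}$$

The left-hand side is zero for $m=0$ and $m=1$. For $m\ge2$, Euler's identity and (A4) give

$$mE_0f=E_0(\lambda^T\nabla f)=E_0\,\mathrm{tr}(M\nabla^2f).$$

By (A9), we may replace $M$ by $\sum_{k\le J}M_k$ with an error of the size allowed in (A11). By induction on $m+J$, we may then apply (A11), with order $J-k$, to the chains in (A8). The errors are at most $Ch^{(J-k+1)/2}h^{k/2}[f]$. By (4), the main terms sum to $m\sum_{j\le J}\mathcal E_jf$. This proves (A11).

*Step 4: conclusion.* The monomial $y_i^m$ is a chain of weight $h_i^{m/2}$, so (A10) gives $|\omega_{ki}|\le Ch_ih^{k-1}$. For small $h$,

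$$\tau_i=E_0(w_i-1)=\sum_{m=2}^{2K+1}E_0y_i^m+E_0(y_i^{2K+2}w_i),$$

and the last term is at most $Ch_i^{K+1}$ by Lemma A1. Apply (A11) to $y_i^m$ with $J=2K+1-m$. The error is at most $Ch_i^{m/2}h^{K+1-m/2}\le Ch_ih^K$. The terms with $m+j$ odd vanish, and those with $m+j=2k$ sum to $\omega_{ki}$. This proves (7).

Put $e_i=\tau_i-\sum_{k\le K}\omega_{ki}$. If $h\le c_K$, then $|e_i|\le Ch^{K+1}$ by (7). If $h>c_K$, the same bound holds with a larger constant, because $\tau_i$ and the $\omega_{ki}$ are bounded. Since $\sum_iZ_iZ_i^T=nI$, we have $N^{-1}|\sum_ie_iZ_i|\le\max_i|e_i|$. Thus (6) follows from (3).

Finally, $G_1=-2HYH$ and $G_2=4HYHYH-3HY^2H$, and $\mathcal E_0$ is expectation under the centred normal law with covariance $H$. Hence

$$\mathcal E_0(y_i^2)=h_i,\qquad\mathcal E_0(y_i^4)=3h_i^2,\qquad\mathcal E_1(y_i^3)=2\mathcal E_0\{y_i(G_1)_{ii}\}=-4\sum_jH_{ij}^3,$$

$$\mathcal E_2(y_i^2)=\mathcal E_0\{(G_2)_{ii}\}=4\sum_{j,l}H_{ij}H_{jl}^2H_{li}-3\sum_jH_{ij}^2h_j .$$

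These formulae give (5). ∎

### Proof of Proposition 2

Put $k=K+1$. We first show that the $k$th correction does not vanish identically for $p=1$.

For $s\ge1$, the matrix $G_s$ is a linear combination of products $HY^{s_1}H\cdots Y^{s_v}H$, with positive $s_u$ summing to $s$. Unfolding (4) therefore expresses $\mathcal E_j(y_i^m)$ as a fixed linear combination of sums, over indices $j_1,\ldots,j_v$, of products of entries of $H$. In each product the subscript $i$ occurs $m$ times and $j_u$ occurs $s_u+2$ times, where $\sum_us_u=j$. When $m+j=2k$, the product has $k+v$ entries.

For $p=1$, substitute $H_{jl}=(1+Z_jZ_l)/n$, multiply by $Z_i$ and sum over $i$. The result is $n^{1-k}$ times a polynomial in the standardized sample moments. Since $m\ge2$, a moment of order above $2k$ can arise only from $\mathcal E_0(y_i^{2k})=(2k-1)!!\,h_i^k$. Thus

$$\sum_i\omega_{ki}Z_i=n^{1-k}\Gamma_k,\qquad\Gamma_k=(2k-1)!!\,m_{2k+1}+\text{a fixed polynomial in }m_3,\ldots,m_{2k}. \tag{A12}$$

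Take a standardized distribution with positive masses at $2k+2$ points. The Vandermonde matrix is invertible, so the masses can be perturbed to change the moment of order $2k+1$ and no lower moment. Hence there is a finitely supported standardized distribution $F$ whose moments give $\Gamma_k(F)\ne0$.

Write $p=2D-1$. Let a group label $\gamma$ be uniform on $\{1,\ldots,D\}$, and let $U\sim F$ be independent of it. Define $F_p$ as the law of

$$\big(1_{\gamma=2},\ldots,1_{\gamma=D},\ U1_{\gamma=1},\ldots,U1_{\gamma=D}\big).$$

Since $p\log n=o(n)$, Chernoff's inequality and a union bound show that, with probability tending to one, all cell counts of $(\gamma,U)$ are uniformly $1+o(1)$ times their expectations. We work on this event.

Then $S$ is nonsingular and the group sizes satisfy $n_l=\{1+o(1)\}n/D$. The matrix $H$ is block diagonal, its $l$th block being the hat matrix of the scalar sample of $U$-values in group $l$. In particular $h\le Cp/n$. The $G_s$ are also block diagonal, so $\omega_{ki}$ can be computed within the group containing $i$.

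Let $U_i^*$ be $U_i$ standardized within its group. The vector $(U_i^*)$ lies in the column space of $A$, sums to zero and has squared norm $n$. So $U_i^*=u^TZ_i$ for a unit vector $u$. Applying (A12) in each group,

$$\|\Delta_k-\Delta_K\|_S\ge\frac1N\Big|\sum_i\omega_{ki}U_i^*\Big|=\{|\Gamma_k(F)|+o(1)\}(D/n)^k .$$

By (6), $\|\hat\theta_0-\bar X-\Delta_k\|_S\le C(p/n)^{k+1}$, which is of smaller order. The result follows. ∎

### Proof of Proposition 3

Constants may now depend on $L$, and $h$ is small in terms of $L$. Put

$$\epsilon=(d/n)^{1/2}\le\kappa^{1/2},\qquad b_j=n^{-1/2}Z_j,\qquad\psi(t)=\log\pi(\bar X+n^{-1/2}S^{1/2}t),\qquad\beta=\nabla\psi(0).$$

Derivatives of $\psi$ are taken in $t$. By (8), $|\beta|\le L\epsilon$ and $\|\nabla^2\psi\|\le L/n$. Let $\rho=e^\psi/E_0e^\psi$ and $E_\pi f=E_0(\rho f)$. Let $\tilde E$ denote expectation under the density proportional to $e^{-|t|^2/2+\psi(t)}$. We must prove that

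$$|E_\pi t-E_0t-\tilde Et|\le C\kappa\epsilon. \tag{A13}$$

*Step 1: moments under the flat prior.* Let $\lambda'=\sum_jy_jb_j$ denote the last $p$ coordinates of $\lambda$. We have

$$x'=Tt/n=\sum_jy_jw_jb_j,\qquad\xi:=x'-\lambda'=\sum_jy_j^2w_jb_j .$$

Note that $\sum_jb_jb_j^T=I$, $\sum_jh_j^2\le d\kappa$ and $E_0(x'\mid t)=Nt/n$. For each fixed $r$, Lemma A1 and the gamma law of $T$ give

$$\||t|\|_r\le\||x'|\|_r\le Cd^{1/2},\qquad\||\xi|\|_r\le C(d\kappa)^{1/2},\qquad\|T/n-1\|_r\le C\epsilon. \tag{A14}$$

Let $u\in\mathbb R^p$ be a unit vector. The $\lambda$-gradient of $u^T\xi$ is $\sum_j(u^Tb_j)(w_j^2-1)a_j$, and $w_j-w_j^{-1}=y_j(1+w_j)$. The first inequalities of (A5) and (A1) thus yield

$$\mathrm{var}_0(u^T\xi)\le\sum_j(u^Tb_j)^2E_0\{y_j^2(1+w_j)^2\}\le C\kappa. \tag{A15}$$

Put $t^\circ=t-E_0t$. By (A15) and Lemma A1, $\|u^Tt^\circ\|_2^2\le\mathrm{var}_0(u^Tx')\le C$. Furthermore,

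$$t^\circ-\lambda'=\xi-E_0\xi-(T/n-1)t^\circ-n^{-1}(T-N)E_0t .$$

Using the independence of $T$ and $t$, we conclude that

$$\|u^T(t^\circ-\lambda')\|_2\le C\kappa^{1/2}. \tag{A16}$$

Next, $E_0w_j^{-2}=1+E_0y_j^2$ and $E_0w_j^2=1+2\tau_j+E_0(y_jw_j)^2$ are both at most $1+Ch_j$. Since $2I-A^TW^2A\preceq M\preceq A^TW^{-2}A$, it follows that

$$\|E_0M-I\|\le C\kappa. \tag{A17}$$

*Step 2: an exponential moment.* Let $\phi=e^{s|t|^2}$ with $0\le s\le(8nh)^{-1}$. Apply (A4) with $u=a_i$ and $f=w_i(b_i^Tt)\phi$, and sum over $i$. This gives

$$\frac NnE_0(|t|^2\phi)=E_0\Big\{\Big(\sum_i\ell_ib_i^Tt+\mathrm{tr}\,\Sigma+2s\,t^T\Sigma t\Big)\phi\Big\},\qquad\Sigma=n\sum_iq_ib_ib_i^T-\frac{tt^T}n .$$

The matrix $\Sigma$ is positive semidefinite with trace at most $nh$. Also, since $\sum_i\ell_i^2\le d\le nh$,

$$\sum_i\ell_ib_i^Tt\le d^{1/2}|t|\le nh+|t|^2/4 .$$

Hence $E_0(|t|^2\phi)\le4nhE_0\phi$. Integrating this bound on the derivative of $\log E_0\phi$ in $s$, we obtain

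$$E_0\exp\{|t|^2/(8nh)\}\le e^{1/2}. \tag{A18}$$

*Step 3: linearization of $\rho$.* Up to an additive constant, $\psi$ equals $\zeta=\beta^Tt^\circ+\psi_2$, where $|\psi_2|\le L|t|^2/(2n)$. By (A14), $\|\psi_2\|_8\le C\epsilon^2$.

The density of $t$ is proportional to $\exp\{-V(n^{1/2},t)\}$. It is log-concave, and hence so are its one-dimensional marginals. A centred log-concave variable $U$ with unit variance satisfies $\mathrm{pr}(|U|>z)\le e^{1-z}$ (Lovász & Vempala 2007, Lemma 5.7). Apply this to $\beta^Tt^\circ$, whose standard deviation is at most $C\epsilon$, and use (A18) for $\psi_2$. We find $\|\zeta\|_8\le C\epsilon$ and $E_0e^{4|\zeta|}\le C$.

Since $|e^\zeta-1-\zeta|\le\zeta^2e^{|\zeta|}$, we have $\|e^\zeta-1-\beta^Tt^\circ\|_2\le C\epsilon^2$. In particular $|E_0e^\zeta-1|\le C\epsilon^2$. With (A16), this gives

$$\|\rho\|_2\le C,\qquad\|\rho-1-\beta^T\lambda'\|_2\le C\epsilon\kappa^{1/2}. \tag{A19}$$

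*Step 4: the shift caused by the prior.* By (A4) and the independence of $T$ and $t$,

$$\frac Nn(E_\pi t-E_0t)=E_0(\lambda'\rho)+\mathrm{cov}_0(\xi,\rho)=\frac n{N-1}E_\pi\nabla\psi+\mathrm{cov}_0(\xi,\rho).$$

By (A15) and (A19), $\mathrm{cov}_0(u^T\xi,\rho)$ is within $C\kappa\epsilon$ of

$$E_0\{(u^T\xi)(\beta^T\lambda')\}=(0,u^T)(I-E_0M)(0,\beta^T)^T,$$

where we used (A4) again. By (A17), this is at most $C\kappa\epsilon$ in absolute value. Moreover $|E_\pi\nabla\psi|\le|\beta|+(L/n)E_\pi|t|\le C\epsilon$, and $N/n-1=\epsilon^2\le\kappa$. Therefore

$$|E_\pi t-E_0t-E_\pi\nabla\psi|\le C\kappa\epsilon. \tag{A20}$$

*Step 5: comparison with the Gaussian posterior.* Integration by parts gives $\tilde Et=\tilde E\nabla\psi$. Hence $|E_\pi\nabla\psi-\tilde Et|\le(L/n)\mathcal W$, where $\mathcal W$ is the quadratic Wasserstein distance between the two posterior laws of $t$.

The potential $|t|^2/2-\psi$ has Hessian at least $I/2$. The logarithmic Sobolev and transportation inequalities for such a potential (Otto & Villani 2000) give

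$$\mathcal W^2\le4E_\pi|\nabla_t\log\varrho|^2,$$

where $\varrho\propto\exp\{|t|^2/2-V(n^{1/2},t)\}$ is the density ratio. They apply because $\varrho$, extended by zero, has compact support and is Lipschitz by (A3). By (A2),

$$\nabla_t\log\varrho=t-(T/n)\lambda'=(1-T^2/n^2)t+(T/n)\xi .$$

By (A14), the $L^4$ norm of this vector under $E_0$ is at most $C(d\kappa)^{1/2}$. Since $\|\rho\|_2\le C$, we get $\mathcal W\le C(d\kappa)^{1/2}$. Finally, $(d\kappa)^{1/2}/n\le\kappa\epsilon$ because $\kappa\ge1/n$. Together with (A20), this proves (A13). ∎

### Proof of Proposition 4

All statements hold almost surely. A finite variance implies $\max_{i\le n}X_i^2=o(n)$, so $h\to0$.

We first reduce to a globally smooth prior. By (A2), $n^nEL(\theta)=\exp\{-V(n^{1/2},t)\}$. For $|s|\le1/2$,

$$w-1-\log w\ge s(w-1)+s+\log(1-s)\ge s(w-1)-s^2 .$$

Take $s=\mathrm{sign}(t)\,b_i/2$ for the $i$th weight and sum over $i$. This shows that $n^nEL(\theta)\le e^{1/4-|t|/2}$. For $|t|\le1/2$, the feasible weights $w_i=1+b_it$ show that $n^nEL(\theta)\ge e^{-1/4}$. The kernel $e^{-t^2/2}$ satisfies the same two bounds.

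Choose a positive $C^2$ function $\pi_1$ that equals $\pi$ near $\mu$ and is constant outside a bounded interval. If $\pi$ is constant near $\mu$, take $\pi_1$ constant everywhere. Replace $EL$ by $n^nEL$ in (2). Both denominators are then at least a constant times $n^{-1/2}$. Replacing $\pi$ by $\pi_1$ changes each of the four integrals by $O(e^{-c\sqrt n})$ for some $c>0$. The effect on $g_n$ is negligible in (9), so we may use $\pi_1$, which satisfies (8) with a fixed $L$ for large $n$.

Since $\kappa\le\sum_ih_i^2=(3+\nu_4)/n$, Proposition 3 gives

$$g_n=\hat\theta_0-\bar X-\sigma_nm_3/n+O(\nu_4/n^2),$$

with no last term when $\pi_1$ is constant.

Substituting $H_{ij}=(1+Z_iZ_j)/n$ gives $\sum_iZ_ih_i=m_3$ and

$$n\sum_iZ_ih_i^2=2m_3+m_5,\qquad n\sum_{i,j}Z_iH_{ij}^2h_j=n\sum_{i,j}Z_iH_{ij}^3=3m_3+m_3m_4,$$

$$n\sum_{i,j,l}Z_iH_{ij}H_{jl}^2H_{li}=4m_3+m_3^3 .$$

By (5), $\Gamma_2=3m_5-7m_3m_4+4m_3^3+m_3$. Also $\sum_ih_i|Z_i|\le2\nu_3$. Thus (3) and (7), with $K=2$, yield

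$$\frac{\hat\theta_0-\bar X}{\sigma_n}=\frac{m_3+\Gamma_2/n}{n+2}+O(h^2\nu_3/n).$$

Since $\nu_2=1$, Hölder's inequality gives $1\le\nu_k\le\nu_5^{(k-2)/3}$ for $2\le k\le5$. Hence $\Gamma_2=O(\nu_5)$, and the fraction on the right equals

$$m_3/n+(\Gamma_2-2m_3)/n^2+O(\nu_5/n^3).$$

Finally, $h\le2n^{-1}(n\nu_5)^{2/5}$, so $h^{5/3}\nu_3\le C\nu_5/n$. Both error terms are therefore $O(h^{1/3}\nu_5/n^2)$, which proves (9). ∎

### Proof of Corollary 2

By (9) and the moment inequalities just used, $g_n=O(\nu_5/n^2)=O(n^{-3}\sum_i|X_i|^5)$. If $E|X_1|^r<\infty$ with $r<5$, the Marcinkiewicz–Zygmund strong law gives $\sum_i|X_i|^5=o(n^{5/r})$. If $r=5$, the sum is $O(n)$. This proves (a).

For (b), let $\alpha=\sup\{s:E|X_1|^s<\infty\}$, so that $2<\alpha\le r$. We have $\nu_3^2\le\nu_4$ and $\sum_i(X_i-\bar X)^5=\sum_iX_i^5+O(n\nu_4)$. Hence (9) implies

$$n^3\sigma_n^4g_n=3\sum_{i=1}^nX_i^5+O(n\nu_3\nu_4+nh^{1/3}\nu_5). \tag{A21}$$

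The same strong laws give $\nu_k\le n^{(k/\alpha-1)_++o(1)}$ and $h\le n^{2/\alpha-1+o(1)}$. For $2<\alpha<5$,

$$1+(3/\alpha-1)_++(4/\alpha-1)_+<5/\alpha .$$

The error in (A21) is then $O(n^{5/\alpha'})$ for some $\alpha'>\alpha$. If $\alpha=5$, then $r=5$ and the error is $O(n)$; in this case put $\alpha'=5$. In both cases $s=\min(r,\alpha')$ satisfies $E|X_1|^s=\infty$.

Suppose that $g_n=O(n^{5/r-3})$ on an event of positive probability. On that event, (A21) gives $\sum_{i\le n}X_i^5=O(n^{5/s})$. Taking differences, $X_n=O(n^{1/s})$. This contradicts the second Borel–Cantelli lemma, by which $\limsup_n|X_n|/n^{1/s}=\infty$ almost surely. This proves (b).

For Pareto observations with index $\alpha\in(2,5)$, the variable $n^{-5/\alpha}\sum_iX_i^5$ converges in distribution to a positive stable law of index $\alpha/5$. The error in (A21) is $o(n^{5/\alpha})$, which gives the limit stated in Remark 3. ∎
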